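# On exact predictive probability matching without group structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** A prior is exactly predictive matching if its Bayesian prediction regions have their nominal frequentist coverage at every level and every sample size. Right Haar priors have this property for invariant regions in transformation models. We show that exact matching of highest predictive density regions does not require a group, and we identify what it does require in a class of curved exponential families. Let the observations be normal with covariance matrix $\sigma^2I$, where $\sigma$ is known, and let the mean lie on a closed hypersurface of the unit sphere. If the hypersurface has constant principal curvatures, then Jeffreys' prior is exactly matching for every $\sigma$, and no other prior is. Otherwise no prior is exactly matching, except possibly for finitely many $\sigma$. In this class, exact matching for all $\sigma$ therefore forces a transformation model when the observations have dimension at most 15, but not in dimension 16. We also construct exactly matching models with $p$ parameters whose symmetry groups have dimension $O((\log p)^2)$. These models disprove a conjecture of Sweeting.

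## Contents

1. Introduction
2. Review of predictive matching and the normal model
3. Exact matching: existence
4. Exact matching: uniqueness and necessity
5. Discussion

Appendix: Proof of Lemma 4.2

## 1. Introduction

A Bayesian prediction region of posterior probability $\alpha$ will usually have a frequentist coverage probability that differs from $\alpha$ and varies with the parameter. The known exceptions come from symmetry. Building on Hora and Buehler [8], Severini, Mukerjee and Ghosh [17] proved that in a transformation model the right Haar prior makes the two probabilities equal for all invariant prediction regions.

For other models the theory has been asymptotic. Datta, Mukerjee, Ghosh and Sweeting [4] computed the $O(n^{-1})$ coverage error of predictive quantiles and of highest predictive density regions. Sweeting [18] studied the priors that remove this term at all levels, called uniformly predictive matching priors (UPMPs). He concluded that they seem to be rare outside transformation models. For highest predictive density regions he also made a conjecture which would imply that a model with no group structure has at most one UPMP.

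Behind this work lies a question that a first-order expansion cannot settle. Is a group necessary for Bayesian and frequentist prediction to agree exactly? If it is not, what takes its place?

We answer the first question in the negative for highest predictive density regions. We answer the second for normal models whose mean lies on a hypersurface of a sphere. In these models exact matching for all values of the known variance is possible if and only if the hypersurface is *isoparametric*, that is, its principal curvatures are constant. A hypersurface with a transitive group of rotations is isoparametric, but Ozeki and Takeuchi [14] and Ferus, Karcher and Münzner [6] showed that the converse fails. To our knowledge, the resulting models are the first in which these regions match at all levels and all sample sizes without a transitive group.

The problem differs from that of Duanmu, Roy and Smith [5], who construct matching priors on compact spaces for certain credible regions for the parameter at a fixed level. Here the regions are the standard predictive ones, and one prior must serve for all levels and sample sizes. On the geometric side, our sufficient condition uses the Laplacian algebras of Mendes and Radeschi [11]; see also [10]. The closest analogue of our converse that we know is Savo's characterisation of isoparametric tubes by constancy of heat flow [16].

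Section 2 sets up the model and recalls the first-order theory. In Section 3 we prove a sufficient condition for exact matching, valid in any codimension, and apply it to models with very little symmetry. In Section 4 we prove uniqueness and the converse. The idea there is to condition on the failure of a prediction region whose level is very close to one. Section 5 discusses what remains open, and a geometric lemma is proved in the Appendix.

## 2. Review of predictive matching and the normal model

Throughout, $\Omega$ is a smooth compact connected submanifold, without boundary, of the unit sphere in $\mathbb R^d$. Its dimension is $p\ge1$. The observations $X_1,X_2,\ldots$ are independent $N_d(\theta,\sigma^2I)$, with $\theta\in\Omega$ unknown and $\sigma$ known. Since $|\theta|=1$, their density is

$$f(x;\theta)=C_\sigma\, e^{-|x|^2/2\sigma^2}e^{\theta\cdot x/\sigma^2},\tag{2.1}$$

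where $C_\sigma$ is free from $\theta$. This is a regular curved exponential family, and the case $d=2$ is Fisher's circle model. The Fisher information is $\sigma^{-2}$ times the metric induced on $\Omega$. Jeffreys' prior $\pi^J$ is therefore normalised volume.

By a *prior* we mean any probability measure $\pi$ whose support is $\Omega$. We write $P^\pi$ and $E^\pi$ for probability and expectation under the joint law of $\theta$ and the observations. Put

$$L(y)=\int e^{\theta\cdot y}\pi(d\theta),\qquad S_n=X_1+\cdots+X_n,\qquad S_0=0.$$

When $S_n=s$, the predictive density of $X_{n+1}$ is

$$f^\pi(x\mid s)=C_\sigma\,e^{-|x|^2/2\sigma^2}\,\frac{L((s+x)/\sigma^2)}{L(s/\sigma^2)}.\tag{2.2}$$

This is a nonconstant analytic function of $x$, so its level sets have measure zero. Define

$$u(s,x)=\int \mathbf 1\{f^\pi(y\mid s)\ge f^\pi(x\mid s)\}\,f^\pi(y\mid s)\,dy,\qquad U_n=u(S_n,X_{n+1}).\tag{2.3}$$

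The level-$\alpha$ highest predictive density region is $H_n(\alpha)=\{x:u(S_n,x)\le\alpha\}$. We say that $\pi$ is *exact at* $(n,\sigma)$ if

$$P_\theta\{X_{n+1}\in H_n(\alpha)\}=\alpha\qquad\text{for all }\theta\in\Omega,\ 0<\alpha<1.\tag{2.4}$$

For given $\sigma$, an *exact predictive matching prior* (EPMP) is one that is exact at $(n,\sigma)$ for all $n\ge0$. Whatever the prior, under $P^\pi$ the variable $U_n$ is uniform and independent of $(X_1,\ldots,X_n)$. Exactness makes it independent of $\theta$ also.

We next recall the first-order theory. Take local coordinates on $\Omega$, and let $(g^{st})$ be the inverse information matrix. Put $\xi_t(\theta,\alpha)=\int_B\partial_tf(x;\theta)\,dx$, where $B$ is the level-$\alpha$ highest density set of $f(\cdot\,;\theta)$. By [4] and [18], a smooth prior density $\pi$ is a UPMP when

$$\partial_s\{g^{st}\xi_t\pi\}=0\qquad\text{for all }\alpha,\tag{2.5}$$

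with summation over repeated indices. Theorem 4.1 of [18] states that there is at most one UPMP if $\xi_1,\ldots,\xi_p$ are linearly independent functions of $\alpha$. The conjecture in Section 4 of [18] is that they are always independent in the absence of a suitable group structure.

In model (2.1) the set $B$ is a ball centred at $\theta$, and $\partial_tf$ is odd about $\theta$. Hence $\xi_t\equiv0$, and every smooth positive prior density is a UPMP. Any model (2.1) without group structure is thus a counterexample to the conjecture. Equation (2.5) also gives no indication of which of these models match exactly.

Group structure is easy to describe here. Suppose that a bimeasurable bijection of the sample space permutes the distributions of the model. The induced bijection of $\Omega$ preserves the Hellinger affinity $\exp(-|\theta-\eta|^2/8\sigma^2)$. It therefore preserves inner products, and is the restriction of an element of

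$$G(\Omega)=\{O\in O(d):O\Omega=\Omega\}.$$

Conversely, every element of $G(\Omega)$ is a symmetry of the model. So (2.1) is a transformation model, under any group at all, if and only if $G(\Omega)$ is transitive on $\Omega$.

## 3. Exact matching: existence

Let $T=(T_1,\ldots,T_k)$ be a vector of homogeneous polynomials on $\mathbb R^d$, with $T_1(x)=|x|^2$. Suppose that

$$\Delta T_i\ \text{ and }\ \nabla T_i\cdot\nabla T_j\ \text{ are polynomials in }T_1,\ldots,T_k\quad\text{for all }i,j.\tag{3.1}$$

By the chain rule, the Laplacian then maps the algebra generated by $T$ into itself. This is a Laplacian algebra in the sense of [11]. We call $\Omega$ a *Laplacian fibre* if $\Omega=T^{-1}(t)$ for some such $T$ and some $t$.

An orbit of a compact group of rotations is a Laplacian fibre, with $T$ a set of generators of the invariant polynomials. We shall see that (3.1) is the only property of the invariants that matching needs.

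**Theorem 3.1.** *Let $\Omega$ be a Laplacian fibre, let $\pi=\pi^J$, and let $\sigma>0$. Then $A_n=(|X_i|,T(S_i))_{1\le i\le n}$ is ancillary, and*

$$P_\theta\{X_{n+1}\in H_n(\alpha)\mid A_n\}=\alpha\tag{3.2}$$

*for all $\theta$, $\alpha$ and $n\ge0$. In particular, $\pi^J$ is an EPMP. Moreover, $U_0,U_1,\ldots$ are independent and uniform under every $P_\theta$.*

Call a Borel function *basic* if it is constant on the fibres of $T$. Since $T$ is continuous and proper, this is the same as being a Borel function of $T$. Radial functions are basic, and so are products of basic functions. By homogeneity, $x\mapsto\beta(\lambda x)$ is basic whenever $\beta$ is. The following lemma is closely related to the averaging results of [10] and [11]. From now on $V$ denotes a uniformly distributed unit vector.

**Lemma 3.1.** *For each $r>0$, the law of $T(s+rV)$ depends on $s$ only through $T(s)$. Consequently, if $\beta\ge0$ is basic and $\psi\ge0$ is radial, then $\psi*\beta$ and $y\mapsto\int e^{y\cdot x}\beta(x)\,dx$ are basic.*

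*Proof.* For any polynomial $Q$, Pizzetti's formula gives the finite expansion

$$E\,Q(s+rV)=\sum_jc_jr^{2j}\Delta^jQ(s),$$

where $c_j$ depends only on $j$ and $d$. If $Q$ is a polynomial in $T$, then so is each $\Delta^jQ$. All moments of the bounded vector $T(s+rV)$ are therefore functions of $T(s)$, which proves the first assertion. Integrating over $r$ shows that $\psi*\beta$ is basic. The last assertion follows from the identity

$$e^{y\cdot x}=e^{|y|^2/2}\,e^{-|y-x|^2/2}\,e^{|x|^2/2}.\qquad\square$$

*Proof of Theorem 3.1.* We first show that $L$ is basic. The uniform distributions on the bounded open sets $\{x:|T(x)-t|<1/j\}$ have a subsequence converging weakly to a probability measure $\pi^*$ on $\Omega$. Their Laplace transforms are basic by Lemma 3.1, and hence so is that of $\pi^*$. Thus $\int e^{\lambda\theta\cdot\eta}\pi^*(d\eta)$ is constant for $\theta\in\Omega$. For continuous $\tau$ it follows that

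$$\int\tau\,d\pi^J=\frac{\iint\tau(\theta)e^{\lambda\theta\cdot\eta}\,\pi^J(d\theta)\,\pi^*(d\eta)}{\iint e^{\lambda\theta\cdot\eta}\,\pi^J(d\theta)\,\pi^*(d\eta)}.$$

On $\Omega$ we have $\theta\cdot\eta=1-|\theta-\eta|^2/2$. As $\lambda\to\infty$, the inner integral in the numerator is therefore $C\lambda^{-p/2}e^\lambda\{\tau(\eta)+o(1)\}$, uniformly in $\eta$, with $C$ constant. So the ratio tends to $\int\tau\,d\pi^*$. Hence $\pi^*=\pi^J$, and $L$ is basic.

Next we show that $U_n$ is a function of $A_{n+1}$. By (2.2), $f^\pi(x\mid s)$ is a function of $T(s)$, $|x|$ and $T(s+x)$. For fixed $c$, write

$$\int\mathbf 1\{f^\pi(y\mid s)\ge c\}\,f^\pi(y\mid s)\,dy$$

in polar coordinates. Lemma 3.1 shows that it depends on $s$ only through $T(s)$. By (2.3), $U_n$ is thus a function of $T(S_n)$, $|X_{n+1}|$ and $T(S_{n+1})$.

To prove ancillarity we use a recursion of the kind familiar from Markov functions [15]. Let $a_i$ be bounded nonnegative Borel functions, and let $\beta_i$ be bounded nonnegative basic functions. Define

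$$\psi_i(x)=a_i(|x|)e^{-|x|^2/2\sigma^2},\qquad w_1=\beta_1\psi_1,\qquad w_i=\beta_i\,(\psi_i*w_{i-1}).$$

Every $w_i$ is basic by Lemma 3.1. From (2.1),

$$E_\theta\prod_{i=1}^na_i(|X_i|)\beta_i(S_i)=C_\sigma^n\int e^{\theta\cdot s/\sigma^2}w_n(s)\,ds.$$

The right-hand side is a basic function of $\theta$, so it is constant on $\Omega$. These expectations determine the law of $A_n$, which is therefore free from $\theta$.

It follows that $(A_n,U_n)$ has the same law under each $P_\theta$ as under $P^\pi$. Under $P^\pi$ the variable $U_n$ is uniform and independent of $A_n$, and this gives (3.2). The final assertion holds because $U_0,\ldots,U_{n-1}$ are functions of $A_n$. $\square$

The last step applies to any region of predictive probability $\alpha$ whose coverage indicator is a function of $A_{n+1}$. For $n\ge1$, examples are balls centred at the sample mean and one-sided limits for $S_n\cdot X_{n+1}$. Such regions play the part of the invariant regions of [17].

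We now turn to Laplacian fibres that are not orbits, using the construction of [6]. A *Clifford system* is a set of symmetric $d\times d$ matrices $P_0,\ldots,P_m$, with $m\ge1$, such that $P_iP_j+P_jP_i=2\delta_{ij}I$. Each $P_i$ has trace zero, and $P_ix\cdot P_jx=\delta_{ij}|x|^2$. Hence $T(x)=(|x|^2,x'P_0x,\ldots,x'P_mx)$ satisfies (3.1). Consider the fibre

$$\Omega=\{\theta:|\theta|=1,\ \theta'P_0\theta=\cdots=\theta'P_m\theta=0\}.\tag{3.3}$$

The vectors $\theta,P_0\theta,\ldots,P_m\theta$ form an orthonormal basis of its normal space, so $p=d-m-2$. Write $\theta=(y,z)$ according to the two eigenspaces of $P_0$, each of dimension $d/2$. The constraints become $|y|^2=|z|^2=1/2$ and $z\perp P_1y,\ldots,P_my$. When $d\ge2m+4$, this exhibits $\Omega$ as a connected sphere bundle over a sphere.

**Example 1.** Let $d=16$, and regard $y$ and $z$ as pairs of quaternions. Let $e_1,e_2,e_3$ denote left multiplication by the quaternions $i,j,k$. Put

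$$P_0(y,z)=(y,-z),\qquad P_a(y,z)=(e_az,-e_ay),\quad a=1,2,3.$$

Then (3.3) is the eleven-dimensional parameter space

$$|y|^2=|z|^2=\tfrac12,\qquad y\cdot e_1z=y\cdot e_2z=y\cdot e_3z=0.$$

The quantity $\rho=\theta'P_0P_1P_2P_3\theta=2\,y\cdot z$ takes every value in $[-1,1]$ on $\Omega$. It acts as a shape parameter.

**Theorem 3.2.** *Exact predictive matching does not imply group structure. Jeffreys' prior is an EPMP, for every $\sigma$, in each of the following cases.*

(i) *The model of Example 1. Its Fisher metric is not locally homogeneous on any open set, and every symmetry of the model preserves $|\rho|$.*

(ii) *A sequence of models (3.3) with $p\to\infty$ and $\dim G(\Omega)=O((\log p)^2)$.*

*Proof.* Exactness follows from Theorem 3.1. That most of the manifolds (3.3) are inhomogeneous is due to [14] and [6], and the curvature formula below appears in [19]. We give direct arguments for the stated properties.

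(i) Let $\Pi$ be the orthogonal projection onto the tangent space at $\theta$. The shape operator in the normal direction $P_i\theta$ is $-\Pi P_i\Pi$. It has trace zero, since $P_jP_iP_j=\pm P_i$ and

$$\operatorname{tr}\Pi P_i\Pi=\operatorname{tr}P_i-\theta'P_i\theta-\sum_j\theta'P_jP_iP_j\theta=0.$$

For a unit tangent vector $v$, the Gauss equation for the induced metric gives

$$\operatorname{Ric}(v,v)=p-1-\sum_i|\Pi P_iv|^2=p-m-2+2\sum_{i<j}(v'P_iP_j\theta)^2.$$

Products of two or three distinct $P_i$ are skew-symmetric, so the unit vectors $P_iP_j\theta$, $i<j$, are tangent. When $m=3$ there are six of them. Two of them are orthogonal if they share an index, and have inner product $\pm\rho$ otherwise. The Ricci eigenvalues in Example 1 are therefore $6$, five times, and $8+2\rho$ and $8-2\rho$, three times each. Every local isometry must preserve $\rho^2$. This is a nonconstant analytic function on $\Omega$, so it is constant on no open set.

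(ii) For every $m$ there is an irreducible Clifford system, and its dimension satisfies $d\ge2^{m/2}$ ([6], Section 3.5). Take $m\ge12$, so that $d>4m+6$. We claim that a symmetric matrix $Q$ with $\theta'Q\theta=0$ on $\Omega$ lies in the span of the $P_i$.

The vector $Q\theta$ is normal to $\Omega$ and orthogonal to $\theta$, so $Q\theta=\sum c_i(\theta)P_i\theta$. Put $R_\theta=Q-\sum c_i(\theta)P_i$. Differentiation shows that $R_\theta$ maps the tangent space into the span of the vectors $P_i\theta$. Its rank is thus at most $2m+3$. For any $\theta,\eta\in\Omega$, the matrix $R_\theta-R_\eta$ is then a singular linear combination of the $P_i$. It must vanish, because $(\sum a_iP_i)^2=|a|^2I$.

So $R_\theta$ is a constant matrix that annihilates $\Omega$. Since $P_i\Omega=\Omega$ for each $i$, irreducibility implies that $\Omega$ spans $\mathbb R^d$. This proves the claim.

By the claim, $G(\Omega)$ acts orthogonally on the span of the $P_i$ by conjugation. The kernel of this action consists of orthogonal matrices commuting with every $P_i$. By Schur's lemma the commutant is $\mathbb R$, $\mathbb C$ or the quaternions, so the kernel has dimension at most 3. Hence

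$$\dim G(\Omega)\le3+m(m+1)/2,\qquad p\ge2^{m/2}-m-2.\qquad\square$$

## 4. Exact matching: uniqueness and necessity

We return to a general $\Omega$. Let

$$h(y)=\max_{\theta\in\Omega}\theta\cdot y.$$

This function is convex, so for almost every $y$ the maximum is attained at a single point $\hat\theta(y)=\nabla h(y)$. That point is the maximum likelihood estimate from an observation $y$, and it depends only on $y/|y|$. For a unit vector $v$, the spherical distance from $v$ to $\Omega$ is $\arccos h(v)$.

Define

$$\omega(w)=\frac{(w+\sqrt{1+w^2})^{d-1}}{\sqrt{1+w^2}}.$$

Given a prior $\pi$ and a continuous function $\tau$ on $\Omega$, put

$$K_\tau(a,b)=\int\frac{E[\,\tau(\hat\theta(V))\,\omega(a\,\eta\cdot V+b\,h(V))\,]}{E[\,\omega(a\,\eta\cdot V+b\,h(V))\,]}\,\pi(d\eta).\tag{4.1}$$

Since $\omega$ is positive and analytic on $\mathbb R$, the function $K_\tau$ is analytic on $\mathbb R^2$.

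**Lemma 4.1.** *Fix $n\ge0$.*

(i) *If $\pi$ is exact at $(n,\sigma)$ for some $\sigma$, then $K_\tau(0,0)=\int\tau\,d\pi$.*

(ii) *If $\pi$ is exact at $(n,\sigma_j)$ for a sequence $\sigma_j\to0$, then $K_\tau(nb,b)=\int\tau\,d\pi$ for all $b>0$.*

*Proof.* We treat both cases together. In case (i) take $\sigma_j=\sigma$, $b_j=1/j$ and $b=0$. In case (ii) take $b_j=b$. In either case $\epsilon_j=\sigma_j^2b_j$ and $\delta_j=\sigma_j^2b_j^2$ tend to zero. Choose the level $\alpha_j$ so that

$$\delta_j\log(1-\alpha_j)=-\tfrac12-\tfrac12(n+1)^2b^2,\tag{4.2}$$

and let $M_j$ be the event $X_{n+1}\notin H_n(\alpha_j)$. By exactness,

$$E^\pi\{\tau(\theta)\mid M_j\}=\int\tau\,d\pi.\tag{4.3}$$

We compute the limit of the left-hand side.

Put $h_\epsilon(y)=\epsilon\log L(y/\epsilon)$. This function is convex, is 1-Lipschitz and vanishes at the origin. As $\pi$ has full support, $h_\epsilon\to h$ locally uniformly when $\epsilon\to0$. For a unit vector $v$, convexity gives

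$$h_{\epsilon/r}(v)=r^{-1}h_\epsilon(rv)\le\frac{\partial}{\partial r}h_\epsilon(rv)\le h(v).\tag{4.4}$$

Let $Z=b_jS_n$ and $Y=b_jS_{n+1}$. Fix $\eta\in\Omega$ and a sequence $z_j\to nb\eta$, and condition on $Z=z_j$ under $P^\pi$. By (2.2), the density of $Y$ is then proportional to $\exp(\Phi_j/\delta_j)$, where

$$\Phi_j(y)=-\tfrac12|y|^2+z_j\cdot y+b_jh_{\epsilon_j}(y).$$

The event $M_j$ has the form $\{\Phi_j(Y)<c_j\}$. The functions $\Phi_j$ are bounded above by $-|y|^2/2+C|y|$ for a fixed $C$. They converge locally uniformly to the function $\Phi$ given by

$$\Phi(rv)=-\tfrac12r^2+r\,w(v),\qquad w(v)=nb\,\eta\cdot v+b\,h(v).$$

The largest value of $w$ is $w(\eta)=(n+1)b$, so $\max\Phi=(n+1)^2b^2/2$. For each $c<0$, Laplace's principle gives

$$\delta_j\log P^\pi\{\Phi_j(Y)<c\mid Z=z_j\}\to c-\tfrac12(n+1)^2b^2.$$

Comparison with (4.2) shows that $c_j\to-1/2$.

On the ray through $v$, we have $\Phi(rv)>-1/2$ exactly when $r<R(v)$, where $R=w+\sqrt{1+w^2}$. Choose $r_0$ with $0<r_0<\min R$. By (4.4),

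$$\frac{\partial}{\partial r}\Phi_j(rv)=w(v)-r+o(1)$$

uniformly in $v$ and in $r\ge r_0$. Also $R-w=\sqrt{1+w^2}\ge1$. For large $j$ the set $\{\Phi_j<c_j\}$ is therefore of the form $\{rv:r>R_j(v)\}$, where $R_j\to R$ uniformly. The substitution $r=R_j(v)+\delta_jt$ now yields

$$\int_{R_j(v)}^\infty e^{\Phi_j(rv)/\delta_j}r^{d-1}\,dr=\delta_je^{c_j/\delta_j}\{\omega(w(v))+o(1)\},$$

uniformly in $v$. Thus, given $Z=z_j$ and $M_j$, the density of $Y/|Y|$ converges uniformly to the density proportional to $\omega(w(v))$.

When $Y=rv$, the posterior distribution of $\theta$ given all $n+1$ observations is proportional to $e^{r\theta\cdot v/\epsilon_j}\pi(d\theta)$. For almost every $v$ it converges to the point mass at $\hat\theta(v)$, uniformly in $r\ge r_0$. Hence $E^\pi\{\tau(\theta)\mid Z=z_j,M_j\}$ converges to the integrand of (4.1), with $a=nb$.

Finally, under $P^\pi$ the event $M_j$ is independent of $Z$, and $Z$ converges in law to $nb\eta$ with $\eta\sim\pi$. The convergence just proved holds along every sequence $z_j\to nb\eta$. By the extended continuous mapping theorem, the left-hand side of (4.3) tends to $K_\tau(nb,b)$. $\square$

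Since $K_\tau(0,0)=E\,\tau(\hat\theta(V))$, part (i) determines the prior.

**Theorem 4.1.** *If a prior is exact at a single pair $(n,\sigma)$, then it is the distribution of $\hat\theta(V)$. In particular, there is at most one EPMP, and it does not depend on $\sigma$.*

So although every smooth positive prior density satisfies (2.5), only Jeffreys' prior is exact in the models of Section 3.

For the converse of Theorem 3.1 we take $\Omega$ to be a hypersurface of the sphere, so that $p=d-2$. We need the following geometric fact, which is proved in the Appendix.

**Lemma 4.2.** *If $\Omega$ is a hypersurface of the sphere, and $\hat\theta(V)$ and $h(V)$ are independent, then $\Omega$ is isoparametric.*

**Theorem 4.2.** *Let $\Omega$ be a hypersurface of the sphere. The following are equivalent.*

(a) *$\Omega$ is isoparametric.*

(b) *Jeffreys' prior is an EPMP for every $\sigma$.*

(c) *An EPMP exists for infinitely many values of $\sigma$.*

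(d) *For each of infinitely many $n$, there are arbitrarily small $\sigma$ such that some prior is exact at $(n,\sigma)$.*

Condition (d) shows that the characterisation does not depend on matching in very small samples.

*Proof.* Suppose that (a) holds. By Münzner's theorem ([13]; see also [2]), we have $\Omega=\{x:|x|=1,\ F(x)=t\}$ for some $|t|<1$ and some homogeneous polynomial $F$ of degree $q$ satisfying

$$|\nabla F|^2=q^2|x|^{2q-2},\qquad\Delta F=c|x|^{q-2}.$$

Here $c$ is a constant, which is zero when $q$ is odd. With Euler's identity, these equations show that $T=(|x|^2,F)$ satisfies (3.1). So (b) follows from Theorem 3.1. Clearly (b) implies (c) and (d).

By Theorem 4.1, all the priors in (c) or (d) are equal to the law $\pi$ of $\hat\theta(V)$. Below, $\tau$ denotes an arbitrary continuous function with $\int\tau\,d\pi=0$.

*Suppose that (c) holds.* Write $\bar f_\sigma(x)=f^\pi(x\mid0)$. The variable $U_0$ is a strictly decreasing function of $\bar f_\sigma(X_1)$. Hence $\pi$ is exact at $(0,\sigma)$ if and only if the law of the bounded variable $\bar f_\sigma(X_1)$ is free from $\theta$. Up to a factor not involving $\theta$, the $k$th moment of this variable is

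$$\int\exp\left\{\frac{|\theta+\eta_1+\cdots+\eta_k|^2}{2(k+1)\sigma^2}\right\}\pi(d\eta_1)\cdots\pi(d\eta_k).\tag{4.5}$$

This is an entire function of $\sigma^{-2}$. If the values of $\sigma$ in (c) are bounded away from zero, the identity theorem shows that (4.5) is free from $\theta$ for all $\sigma$ and $k$. In any case, therefore, $\pi$ is exact at $(0,\sigma)$ along a sequence $\sigma\to0$.

Put $\ell_\sigma=\sigma^2\log(\bar f_\sigma/C_\sigma)$, so that $\ell_\sigma(x)=h_{\sigma^2}(x)-|x|^2/2$. Let $\chi$ be continuous with compact support. Along our sequence, $\theta$ and $\bar f_\sigma(X_1)$ are independent under $P^\pi$, and so

$$0=E^\pi\left\{\tau(\theta)\,\frac{\chi(\ell_\sigma(X_1))}{\bar f_\sigma(X_1)}\right\}=\int\chi(\ell_\sigma(x))\,E^\pi\{\tau(\theta)\mid X_1=x\}\,dx.$$

The integrands are uniformly bounded and vanish outside a fixed ball. Letting $\sigma\to0$ gives

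$$\int\chi\{h(x)-|x|^2/2\}\,\tau(\hat\theta(x))\,dx=0.$$

By dominated convergence this extends to $\chi(t)=e^{\lambda^2t}$ for $\lambda>0$. Rescaling $x$, we obtain $E\{e^{\lambda h(W)}\tau(\hat\theta(W))\}=0$, where $W$ is a standard normal vector. Write $W=|W|V$ and expand in powers of $\lambda$. This gives

$$E\{h(V)^k\,\tau(\hat\theta(V))\}=0\tag{4.6}$$

for all $k\ge0$. So $h(V)$ and $\hat\theta(V)$ are independent, and Lemma 4.2 gives (a).

*Suppose that (d) holds.* By Lemma 4.1(ii), $K_\tau$ vanishes on infinitely many rays from the origin. Each homogeneous term of its Taylor series then vanishes on those rays, and so $K_\tau\equiv0$.

Let $\bar\theta$ be the prior mean. Differentiate (4.1) with respect to $a$ at the origin. Since $\omega'(0)\ne0$ and $EV=0$, we get $E\{(\bar\theta\cdot V)\,\tau(\hat\theta(V))\}=0$. Take $\tau(\theta)=\bar\theta\cdot\theta-|\bar\theta|^2$. With $W$ as above, it follows that

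$$E\{(\bar\theta\cdot W)(\bar\theta\cdot\hat\theta(W))\}=0.\tag{4.7}$$

Suppose first that $\bar\theta\neq0$. By convexity of $h$, the function $t\mapsto\bar\theta\cdot\hat\theta(y+t\bar\theta)$ is nondecreasing. Its limits at $-\infty$ and $+\infty$ are the minimum and maximum of $\bar\theta\cdot\theta$ over $\Omega$. Conditioning on the component of $W$ orthogonal to $\bar\theta$, we see that the expectation in (4.7) is positive unless these two limits agree. Hence $\Omega$ lies in a hyperplane. It is then a round sphere, which is isoparametric.

Suppose now that $\bar\theta=0$, so that $0\le h(V)\le1$. The identity $K_\tau(0,b)=0$ for all $b$ gives (4.6) for each $k$ at which the Taylor coefficient of $\omega$ is nonzero. To find these $k$, put $N=d-1$ and $y(w)=(w+\sqrt{1+w^2})^N$. Then $\omega=y'/N$ and $(1+w^2)y''+wy'=N^2y$. The Taylor coefficients of $y$ therefore satisfy

$$y_0=1,\qquad y_1=N,\qquad y_{k+2}=\frac{N^2-k^2}{(k+1)(k+2)}\,y_k.$$

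It follows that (4.6) holds for $k=0$ and for all $k$ of the same parity as $N$. These powers span a dense subspace of $C[0,1]$. So $h(V)$ and $\hat\theta(V)$ are again independent, and Lemma 4.2 gives (a). $\square$

Isoparametric hypersurfaces of spheres have been classified through the work of many authors, the last cases being treated in [12] and [3]. Each is either an orbit of a group of rotations or a level set of $\sum_i(x'P_ix)^2$ for a Clifford system. Those of the second kind are also orbits when $d<16$, whereas those arising from the Clifford system of Example 1 are not ([6], Sections 4 and 5). This gives the following consequence.

**Corollary 4.1.** *Let $\Omega$ be a hypersurface of the sphere. If $d\le15$, then an EPMP exists for all $\sigma$ if and only if (2.1) is a transformation model. This equivalence fails when $d=16$.*

## 5. Discussion

In the models studied here, a group produces exact matching because its invariants satisfy (3.1). That condition can hold when there is almost no symmetry, and for hypersurfaces it is necessary as well as sufficient for exact matching at all $\sigma$. The matching it provides has the strong form familiar from transformation models. Coverage is exact conditionally on an ancillary statistic, and successive prediction regions succeed or fail independently.

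The assumption that the mean lies on a sphere is itself forced by exact matching. Let $\Omega$ be any compact submanifold of $\mathbb R^d$, and suppose that a prior is exact at $(0,\sigma)$ for all $\sigma$. The first moment of $\bar f_\sigma(X_1)$ shows that $\int e^{-|\theta-\eta|^2/4\sigma^2}\pi(d\eta)$ is constant on $\Omega$. The term of order $\sigma^{-2}$ then shows that $|\theta-\bar\theta|$ is constant.

Theorem 4.2 can also be read as a statement about a single model. Averaging the observations in batches of size $k$ replaces $\sigma$ by $\sigma/\sqrt k$. For any fixed $\sigma$, therefore, a hypersurface admits a prior that predicts the next batch mean exactly, for every batch size and every number of past batches, if and only if it is isoparametric.

Three questions remain open. First, for prediction of a single observation we have not excluded finitely many exceptional values of $\sigma$ for a hypersurface that is not isoparametric. Second, in higher codimension Theorems 3.1 and 4.1 apply, but we do not know whether exact matching forces $\Omega$ to be a Laplacian fibre. Third, our examples have vector observations. They do not decide whether exact quantile matching for a real-valued observation, at all levels and sample sizes, requires a group.

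## Appendix: Proof of Lemma 4.2

No priors occur in this appendix, and $\pi$ has its numerical meaning.

*Proof.* The hypersurface $\Omega$ divides the sphere into two components. Let $\nu$ be the unit normal pointing into one of them, which we call the positive side. Put

$$\gamma_\theta(r)=\theta\cos r+\nu(\theta)\sin r.$$

Write the principal curvatures as $\cot\phi_i(\theta)$, where the functions $0<\phi_1\le\cdots\le\phi_p<\pi$ are continuous. The derivative of $\theta\mapsto\gamma_\theta(r)$ is a symmetric endomorphism of the tangent space, with determinant

$$J(\theta,r)=\prod_{i=1}^p\{\cos r-\cot\phi_i(\theta)\sin r\}.$$

The zeros of $J(\theta,\cdot)$ are the numbers $\phi_i(\theta)$ modulo $\pi$. We call them the *focal times* at $\theta$.

Let $D=\arccos h$ be the spherical distance to $\Omega$. Let $c_\pm(\theta)$ be the largest $r$ for which $D(\gamma_\theta(\pm r))=r$. We use three standard facts about these cut distances (see [7] and [9]).

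- The functions $c_\pm$ are positive and continuous.
- There is no focal time in $(-c_-(\theta),c_+(\theta))$.
- The map $(\theta,r)\mapsto\gamma_\theta(r)$ is a diffeomorphism, with Jacobian $J$, from $\{-c_-(\theta)<r<c_+(\theta)\}$ onto the complement of a null set.

The joint density of $\hat\theta(V)$ and $D(V)$ is therefore proportional to

$$j(\theta,r)=J(\theta,r)\mathbf 1\{r<c_+(\theta)\}+J(\theta,-r)\mathbf 1\{r<c_-(\theta)\},\qquad r\ge0.$$

The map $\theta\mapsto j(\theta,\cdot)$ is continuous into $L^1$. Independence thus implies that the functions $j(\theta,\cdot)$ are all proportional. They are right-continuous and equal to 2 at $r=0$, so they all equal one function $j$.

The number $\max(c_+,c_-)$ is the endpoint of the support of $j$. The number $\min(c_+,c_-)$ is the largest $r$ such that $j$ agrees with a trigonometric polynomial on $(0,r)$. Both are therefore constant on $\Omega$.

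If these constants differ, then by connectedness we may suppose that $c_-<c_+$ everywhere. On $(c_-,c_+)$ we have $J(\theta,r)=j(r)$. Hence the trigonometric polynomial $J(\theta,\cdot)$ is free from $\theta$, and so are the $\phi_i$.

It remains to treat the case $c_+\equiv c_-\equiv c$. The argument is in the spirit of Bolton's work on transnormal systems [1]. Put $\zeta(\theta)=\gamma_\theta(c)$. Every $\phi_i$ is at least $c$, and the nullity of $d\zeta$ is the number of the $\phi_i$ equal to $c$. Let $\mu$ be the least value of this nullity, and let $O$ be the nonempty open set on which it is attained.

Fix $\theta\in O$ and put $z=\zeta(\theta)$. By the constant rank theorem, $\zeta$ maps a neighbourhood of $\theta$ onto a submanifold $\Gamma$ of dimension $p-\mu$. Every point of $\Gamma$ is at distance $c$ from $\Omega$. Let $\Sigma$ be the set of points of $\Omega$ nearest to $z$. Since $z$ is on the positive side, $\Sigma=\zeta^{-1}(z)$.

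For each $\eta\in\Sigma$, the inner product on $\Omega\times\Gamma$ attains its maximum value $\cos c$ at $(\eta,z)$. The first-order condition gives $\eta\perp T_z\Gamma$. So $\Sigma$ is contained in the $\mu$-dimensional sphere

$$\Sigma^*=\{z\cos c+e\sin c:\ |e|=1,\ e\perp z,\ e\perp T_z\Gamma\}.$$

The Hessian at this maximum is negative semidefinite. Its block on $T_\eta\Omega$ is $-d\zeta(\eta)$, and its mixed block is the inner product between $T_\eta\Omega$ and $T_z\Gamma$. It follows that $\ker d\zeta(\eta)$ is orthogonal to $T_z\Gamma$. Both spaces lie in the $p$-dimensional space $\{\eta,z\}^\perp$, so the nullity at $\eta$ is at most $\mu$. Thus $\Sigma\subset O$. By the constant rank theorem, $\Sigma$ is a compact $\mu$-dimensional manifold without boundary.

We claim that $\Sigma=\Sigma^*$. For $\mu\ge1$ this holds because $\Sigma^*$ is connected. For $\mu=0$ the set $\Sigma^*$ has two points, one of which is $\theta$. For large $k$ the point $\gamma_\theta(c+1/k)$ is on the positive side. It therefore equals $\gamma_{\eta_k}(r_k)$, where $\eta_k$ is a nearest point of $\Omega$ and $0<r_k\le c$. Any limit point of $(\eta_k,r_k)$ lies in $\Sigma\times\{c\}$. It cannot be $(\theta,c)$, because $J(\theta,c)\ne0$ makes $(\eta,r)\mapsto\gamma_\eta(r)$ injective near that point. So $\Sigma$ has a second point, and the claim follows.

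In particular, the point $\theta^*=\gamma_\theta(2c)$, which is opposite to $\theta$ in $\Sigma^*$, belongs to $\Sigma\subset O$. Hence

$$\gamma_{\theta^*}(r)=\gamma_\theta(2c-r)\qquad\text{for all }r.$$

The map $\theta\mapsto\theta^*$ is thus a smooth involution of $O$, and so a diffeomorphism. It follows that $r$ is a focal time at $\theta^*$ if and only if $2c-r$ is one at $\theta$. There is no focal time in $(-c,c)$ at $\theta^*$, so there is none in $(c,3c)$ at $\theta$.

On $O$ we therefore have $\phi_i=c$ for $i\le\mu$ and $\phi_i\ge3c$ for $i>\mu$. By continuity of the $\phi_i$, the set $O$ is closed, and hence $O=\Omega$.

The set of all focal times, taken over all $\theta$, is now seen to be invariant under $r\mapsto2c-r$. The same argument on the negative side shows that it is invariant under $r\mapsto-2c-r$. It does not meet $(-c,c)$, so it consists of odd multiples of $c$. The continuous functions $\phi_i$ are therefore constant. $\square$
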